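# Polylogarithmic Mean Delay at Near-Optimal Utility in Wired Multi-hop Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how small the mean end-to-end delay of a wired multi-hop network can be when its utility is close to maximal. Packets are indivisible, sources are elastic, a central controller chooses all injections and transmissions, and delay runs from injection to reception. We prove that a fraction $1-\epsilon$ of any feasible vector of route rates can be delivered with mean delay $O((\log(1/\epsilon)+\log\log 4H)^8)$ per hop, where $H$ is the largest hop count. If all rates are multiples of $1/Q$, a periodic schedule delivers them exactly, even at full load, with mean delay $O(\log^8Q)$ per hop. The constants are absolute. The mean is taken over all packets, not flow by flow. Conversely, there are networks with prescribed routes and $H\le1/\epsilon$ on which every policy that attains a fraction $1-\epsilon$ of the optimal utility has mean delay $\Omega(\log(1/\epsilon)/\log\log(1/\epsilon))$ per hop.

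## I. Introduction

Utility maximization decides how many packets each route should carry in the long run. It leaves open when those packets should move, and this timing determines their delay. Xiong, Li, Eryilmaz and Ekici [1] separated the two questions for wired networks. They compute rates for a network with slightly reduced capacities and then serve these rates with token-based regulators. They prove stability and show by simulation that delay improves. They leave open which other service processes are suitable, and how far their delay is from the fundamental limits.

This paper asks what regulation can achieve at best. The difficulty is that utility-optimal rates saturate links. With a fraction $\epsilon$ of spare capacity, randomly timed traffic waits about $1/\epsilon$ slots at each hop. A single link avoids this by letting its flows take turns, but in a network the turns at different links must be compatible along every route. We show that the best worst-case mean delay per hop is polylogarithmic in $1/\epsilon$, provided that $\log H$ is at most polynomial in $1/\epsilon$. For centralized control of elastic sources, the contributions are as follows.

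- If the route rates are feasible multiples of $1/Q$, a schedule of period $Q$ has mean delay $O(\log^8Q)$ per hop and needs no spare capacity (Theorem 1). The bound does not depend on the topology, the number of flows or the route lengths.
- For arbitrary feasible rates, a fraction $1-\epsilon$ of every rate is attainable with mean delay $O((\log(1/\epsilon)+\log\log4H)^8)$ per hop (Theorem 2).
- On some networks with prescribed routes, every such policy needs $\Omega(\log(1/\epsilon)/\log\log(1/\epsilon))$ slots per hop (Theorem 3). These networks have no random arrivals or channels. The delay comes from the indivisibility of packets.

The closest earlier result is that of Andrews, Fernández, Harchol-Balter, Leighton and Zhang [2], which builds on Leighton, Maggs and Rao [3]. At load $1-\epsilon$, it gives every packet of an $h$-hop flow of rate $x$ a delay of $O(h+1/x)$. That guarantee is stronger in kind than a mean bound, but it treats $\epsilon$ as a constant and absorbs fluctuations in the spare capacity. Product-form networks and their emulations [4] give order $1/\epsilon$ per hop.

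A second line of work obtains delays that are polylogarithmic in the inverse utility gap [5], [6], or queues that stay bounded as the gap vanishes [7]. There the constants depend on the network. We know of no earlier per-hop bound that is polylogarithmic jointly in $1/\epsilon$ and the size of the network.

Section II gives the model and Section III the design framework. Section IV constructs the policies, Section V proves the lower bound, and Section VI concludes. The lemmas are proved in the Appendix.

## II. System Model and Objective

The network is a graph in which link $e$ carries at most $c_e$ packets per slot, both directions counted together. Each $c_e$ is a positive integer. A packet is indivisible, needs one slot to cross a link, and may wait at any node.

A finite set $\mathcal P$ of simple paths lists the admissible routes. Route $P$ has $h_P\le H$ hops, and the rate of a commodity is the sum of the rates of its routes. A vector $x=(x_P)\ge0$ is *feasible* if $\sum_{P\ni e}x_P\le c_e$ for every $e$. We assume $x\ne0$. If all simple paths are admissible, flow decomposition shows that the attainable commodity rates are those of [1].

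Sources always have data. A *policy* chooses the injection times, routes and transmissions, and may be centralized and randomized. A packet is in the network from the slot of its injection through the slot of its last transmission. As in [1], time before injection is not counted.

### A. Objective

**Definition 1.** The *throughput* $y_P$ is the lower limit, as $t\to\infty$, of $1/t$ times the expected number of packets delivered on $P$ in the first $t$ slots. The *mean backlog* $\bar b$ is the upper limit of the time-averaged expected number of packets in the network. The *mean delay per hop* is
$$D=\bar b\Big/\sum_Py_Ph_P .$$
A policy is *$\epsilon$-efficient* for $x$ if $y\ge(1-\epsilon)x$. ⋄

When the limits exist, Little's law identifies $D$ as the mean packet delay divided by the mean hop count. If the commodity utilities are concave, nondecreasing and nonnegative, a policy that is $\epsilon$-efficient for an optimal $x$ earns at least a fraction $1-\epsilon$ of the optimal utility. Our objective is to minimize $D$ over $\epsilon$-efficient policies.

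### B. Background

Several techniques are borrowed. Random delays on nested pieces of a route go back to [3], [8]. Random walks steered by linear constraints come from discrepancy theory [9], and Bansal [10] showed how nearly isotropic steps preserve concentration. The determinant count in Lemma 1 is the online leverage score argument of [11]. Lemma 2 is a regularized form of a construction in [12]. Lemma 5 uses Mendelson's small-ball method [13].

Throughout, $C$ and the constants in $O(\cdot)$ are absolute, $\preceq$ is the positive semidefinite order, $\chi(y)=\exp(2\pi\mathrm iy)$, and $\zeta$ is a standard normal variable independent of everything else.

## III. Design Framework

### A. Reduction to one long route

Concatenating the routes of all packets of one period leads to the following statement. Let $\langle t\rangle$ be the representative of $t\bmod Q$ in $\{1,\dots,Q\}$.

**Proposition 1.** *Let $e(1),\dots,e(N)$ be a sequence in which each of $m$ channels appears exactly $Q\ge2$ times, so that $N=mQ$. There are integers $t_1,\dots,t_N$, distinct modulo $Q$ on each channel, with*
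$$\sum_{s<N}\langle t_{s+1}-t_s\rangle\le CN\log^8Q .$$

The proposition is trivial for bounded $Q$, so we assume that $Q$ is large.

### B. Three layers

We first give position $s$ a real *phase* $\theta_s$, measured in periods. The phases should increase slowly with $s$, and those of each channel should be almost evenly spaced modulo 1. Independent random phases would leave fluctuations of order $\sqrt Q$, so the phases must be coordinated.

The first layer cuts the sequence into segments at every time scale and reserves slack at the cuts. It cuts a segment as soon as the earlier segments are no longer well able to compensate for its motion. The second layer moves the segments by correlated Brownian motions, from coarse scales to fine ones, so that their effects on the channel loads almost cancel. The third layer rounds phases to slots.

The parameters are
$$n=\lceil\log_2Q\rceil,\quad L=100n,\quad d=40L^2,\quad a=a_0L^{-3},\quad W=C_0L^4,\quad\gamma=\frac{2W+1}{Q}.$$
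The small constant $a_0$ is fixed in Lemma 3, and then the large integer $C_0$ is fixed in Lemma 4. For each *level* $i=0,\dots,n-1$, put
$$\lambda_i=d2^i/a,\qquad\Delta_i=2L^22^{-i}.$$

## IV. Delay-Aware Flow Control and Scheduling

### A. Slack placement

We construct offsets $o_1<\dots<o_{N+1}$ and partitions $\mathcal S_0,\dots,\mathcal S_{n-1}$ of $\{1,\dots,N\}$ into intervals, called *segments*. Write $o_I$ for the first offset in a segment $I$. The *signature* of a level-$i$ segment is
$$z_I=\sum_{s\in I}\mathbf 1_{e(s)}\otimes\Big(T_r\big((o_s-o_I)/\Delta_i\big)\Big)_{0\le r<d}\in\mathbb R^{md},$$
where $\mathbf 1_e$ is a coordinate vector and $T_r$ is the Chebyshev polynomial.

---

**Slack Placement Algorithm**

Set $o_1=0$ and $G_i=\lambda_i\mathrm{Id}$. For $s=1,\dots,N$:

- **Extend.** Append $s$ to the open segment of every level, starting a new segment if necessary.
- **Test.** Level $i$, with open segment $I$, is *triggered* if
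$$\text{(T1)}\quad z_I^{\mathsf T}G_i^{-1}z_I\ge a2^{-i}\qquad\text{or}\qquad\text{(T2)}\quad o_s-o_I+\gamma\ge L^22^{-i}.$$
- **Cut.** If no level is triggered, set $o_{s+1}=o_s+\gamma$. Otherwise let $i$ be the least triggered level. Set $o_{s+1}=o_s+\gamma+4L2^{-i}$ and close the open segments of all levels $j\ge i$.

At the end, close all remaining segments. Whenever a level-$j$ segment $I$ is closed, add $z_Iz_I^{\mathsf T}$ to $G_j$.

---

Each partition refines the preceding ones. From now on $G_i$ denotes the final matrix, and $\alpha_I=z_I^{\mathsf T}G_i^{-1}z_I$ for $I\in\mathcal S_i$.

**Lemma 1.** *The algorithm has the following properties.*

*(a) If $s\in I\in\mathcal S_i$, then $o_s-o_I\le\Delta_i$. Also $|z_I|^2\le Q^3$ and $\alpha_I\le4a2^{-i}$.*

*(b) If $j\le i$ and $B\in\mathcal S_j$, then $\sum_{I\in\mathcal S_i,\,I\subseteq B}\alpha_I\le4aL2^{-j}$.*

*(c) $Qo_{N+1}=O(NL^8)$.*

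*Proof.* See Appendix A. ∎

### B. Phase diffusion

Let $V$ be a complex matrix with columns $v_I$ such that $V^*V$ is real, and let $\lambda>0$. Call $I$ *bad* if $v_I^*(VV^*+\lambda\mathrm{Id})^{-1}v_I>1/4$, and *good* otherwise.

**Lemma 2.** *There are centered, jointly Gaussian real vectors $\xi,\eta$ such that $\mathbb E\xi_I^2=1$ for every $I$, and*
$$\operatorname{Cov}\xi\preceq2\,\mathrm{Id},\qquad\mathbb E(V\eta)(V\eta)^*\preceq\frac\lambda2\mathrm{Id},\qquad\mathbb E|V(\xi-\eta)|^2\le3\sum_{I\text{ bad}}|v_I|^2 .$$

*Proof.* See Appendix B. ∎

The phases evolve in an auxiliary time $t$, starting from $\theta_s(0)=o_s$. Put $\tau=L-t$. *Stage $i$* is the interval in which $\tau$ falls from $L4^{-i}$ to $L4^{-i-1}$. Divide each stage into equal steps of length at most $2^{-L}$.

For $I\in\mathcal S_i$, let $g_I$ be the current phase of its first position, and define
$$\phi_i(g)=\big(\chi(kg)\big)_{|k|<2^i},\qquad v_I=z_I\otimes\phi_i(g_I).$$
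Let $V$ have these columns. The frequency set is symmetric, so $V^*V$ is real.

At the start of each step of stage $i$, apply Lemma 2 to $V$ and $\lambda_i$. During the step, run a Brownian motion $(\xi,\eta)$ with the resulting covariance per unit time, and set
$$d\theta_s=d\xi_I\qquad(s\in I\in\mathcal S_i).$$
Each $\theta_s-o_s$ is then a standard Brownian motion. Each level-$i$ segment moves rigidly until the end of stage $i$.

The main point is that the slack, although reserved in advance, remains adequate throughout this dependent motion.

**Lemma 3.** *If $a_0$ is small enough, the expected number of bad segments at the start of any step is at most $16mQ^24^{-L}$.*

*Proof.* See Appendix C. ∎

Call a channel *balanced* if, at the end of the last stage, every closed arc of $\mathbb R/\mathbb Z$ of length $h/Q$ contains at most $h+W$ of its phases, for all real $h\ge0$.

**Lemma 4.** *If $C_0$ is large enough, the expected number of unbalanced channels is at most $m/Q$.*

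*Proof.* See Appendix D. ∎

### C. Slot assignment

*Proof of Proposition 1.* On a balanced channel, join each position $s$ to the slots within circular distance $W$ of $Q\theta_s$. Consider a run of $h<Q$ consecutive slots. The positions whose neighbors all lie in this run have phases in an arc of length at most $(h+1-2W)/Q$, so there are at most $h$ of them. The neighborhood of any set of positions is either the whole circle or a union of maximal runs, so Hall's condition holds.

We obtain integers $t_s$, distinct modulo $Q$ on the channel, with $|t_s-Q\theta_s|\le W$. On unbalanced channels, assign distinct residues arbitrarily.

Call $s$ *regular* if its channel is balanced and, for every $j$, its net displacement in stage $j$ has absolute value at most $L2^{-j}$. Each displacement condition fails with probability at most $2\exp(-L/2)$. With Lemma 4, the expected number of irregular positions is at most $2m$. The terms that involve them contribute at most $4mQ=4N$ in expectation.

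Suppose that $s$ and $s+1$ are regular. If there is no cut after $s$, then $\theta_{s+1}-\theta_s=\gamma$. If the least triggered level was $i$, the two positions move together before stage $i$, and their later displacements differ by at most $2\sum_{j\ge i}L2^{-j}\le4L2^{-i}$. In both cases
$$\gamma\le\theta_{s+1}-\theta_s\le2(o_{s+1}-o_s).$$
Since $Q\gamma=2W+1$, it follows that
$$1\le t_{s+1}-t_s\le3Q(o_{s+1}-o_s).$$
By Lemma 1(c), these terms sum to $O(NL^8)$. Thus the required bound holds in expectation, and hence for some outcome. ∎

*Remark.* There are $Q^{O(1)}$ steps, each involving linear algebra of polynomial size. The construction therefore meets the bound in expectation using polynomially many real operations and Gaussian samples, as a function of $N$ and $Q$. We have not optimized the constants.

### D. Cross-layer policies

**Theorem 1.** *Let $x$ be feasible and let $Qx$ be integral for an integer $Q\ge2$. There is a deterministic schedule of period $Q$ with $y=x$ and $D\le C\log^8Q$.*

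*Proof.* Take $Qx_P$ packets on each route, and let $N_0$ be their total number of hops. Divide the hops on link $e$ into at most $c_e$ groups of size at most $Q$. Then merge any two groups, even from different links, as long as their combined size is at most $Q$.

If one group remains, then $N_0\le Q$, and consecutive slots give $D=1$. Otherwise any two of the $m$ remaining groups have combined size above $Q$, so $mQ\le2N_0$. Treat the groups as channels, concatenate the routes of the packets, and append dummy positions until each channel appears $Q$ times. Apply Proposition 1.

In every period, inject each packet in the slot of its first hop. Send it across each later link at the next occurrence of the slot assigned to that hop. No capacity is exceeded. The delays of the packets of one period sum to $O(N_0\log^8Q)$. The mean backlog is this sum divided by $Q$, and $\sum_Px_Ph_P=N_0/Q$. ∎

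**Theorem 2.** *For every feasible $x$ and every $\epsilon\in(0,1/2]$, there is an $\epsilon$-efficient policy with*
$$D\le C\big(\log(1/\epsilon)+\log\log4H\big)^8 .$$

*Proof.* Put $Q=\lceil8\epsilon^{-2}\ln(4H/\epsilon)\rceil$ and $M=\lceil4H/\epsilon\rceil$. The policy works in independent rounds of $M+H$ periods.

For each round, sample independent Poisson numbers of packets on the routes, with means $(1-\epsilon/2)Qx_P$. Delete every sampled packet that uses a link $e$ with more than $c_eQ$ sampled packets. Repeat the remaining packets for $M$ periods under the schedule of Theorem 1. Then stop injecting for $H$ periods, which empties the network.

Seen from one sampled packet, the other packets have the original Poisson law. By the Chernoff bound, the packet is deleted with probability at most $H\exp(-\epsilon^2Q/8)\le\epsilon/4$. Hence
$$y_P\ge(1-\epsilon/2)(1-\epsilon/4)\frac{M}{M+H}\,x_P\ge(1-\epsilon)x_P .$$
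In every round, the total delay is at most $C\log^8Q$ times the total number of hops. ∎

*Remark.* The deletions take place when a round is planned, so every injected packet is delivered. A route of very small rate may be silent for whole rounds. If all positive rates are at least $x_{\min}$, one can instead round them down to multiples of $1/Q$, with $Q\ge1/(\epsilon x_{\min})$, and use one periodic schedule.

## V. A Lower Bound for All Policies

**Theorem 3.** *There is a constant $c>0$ with the following property. For every sufficiently small $\epsilon$, there are a unit-capacity network with one admissible route per commodity and $H\le1/\epsilon$, and a feasible $x$, such that every $\epsilon$-efficient policy has*
$$D\ge c\,\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)} .$$
*The same bound holds for every policy that earns a fraction $1-\epsilon$ of the optimum of a suitable weighted square-root utility. Moreover, for infinitely many $Q$ there is an instance with $Qx$ integral in which $y=x$ forces $D\ge c\log Q/\log\log Q$.*

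This section and Appendix E have their own notation. The network carries $J$ classes of traffic at separated time scales. Each class needs a backlog proportional to the length of the network to smooth its own fluctuations, and the other classes cannot do this for it.

### A. The network

Let $J$ be a large integer, $\beta=2J^4$ and $m=\beta^{3J}$. There are $m$ *stations*, each with a plus link and a minus link. Every *chain flow* $f$ visits stations $1,\dots,m$ in order, and at station $j$ it uses the link of sign $\sigma_{fj}$.

For $1\le i\le J$, class $i$ consists of $n_i=\beta^{2i}$ chain flows of rate $\beta^{-3i}$. Class 0 consists of two chain flows of rate $1-\frac12\sum_{i=1}^J\beta^{-i}$. Independently for each station and class, a uniformly random half of the class takes the plus link. Every station link thus has load 1.

To keep class $i\ge1$ flowing steadily, put $q=\beta^i$ and divide the stations into consecutive groups of $Jq$. Just before each group, the class passes a separate *meter*, with links numbered $0,\dots,q+1$:

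- All flows of class $i$ cross link 0.
- One local flow of rate $1-1/q$ crosses links $0,\dots,q$.
- For each $r=1,\dots,q$, one local flow of rate $1/q$ crosses links $r$ and $q+1$.

The station and meter links are the *main links*. There are at most $4m$ of them, and all have load 1. Make them vertex-disjoint, and join two of them by a connecting link whenever they are consecutive on a route. The routes are simple and the resulting rate vector $x$ is feasible. Also $H\le8m$, the vector $mx$ is integral, and every policy has $\sum_Py_Ph_P\le8m$.

### B. One class cannot be balanced cheaply

Let $n$ be an even divisor of $m$. Call a sequence $a_1,\dots,a_m\in\{0,\dots,m\}^n$ *$\delta$-admissible* if $\sum_j\|a_{j+1}-a_j\|_1\le\delta m$ and, for at least $m/2$ indices $j$, the mean entry of $a_j$ lies in $[1/4,3/4]$. Put $\psi(y)=\min(1,|y|/\sqrt n)$.

**Lemma 5.** *There is an absolute constant $\delta\in(0,1)$ with the following property. Suppose that $(m+1)^n\le\exp(\delta m)$, and let $\mathcal Z\subset\mathbb R^m$ have at most $\exp(\delta m)$ elements. Let $\sigma_1,\dots,\sigma_m$ be independent uniform zero-sum vectors in $\{\pm1\}^n$. With probability at least $1-\exp(-\delta m)$,*
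$$\sum_{j=1}^m\psi\big(z_j+\sigma_j^{\mathsf T}a_j\big)\ge\delta m\tag{1}$$
*for every $z\in\mathcal Z$ and every $\delta$-admissible sequence.*

*Proof.* See Appendix E. ∎

Put $\kappa=J^3$. For each class $i\ge1$, let $\mathcal Z_i$ consist of the vectors
$$z_j=\kappa\sum_{f\notin\text{class }i}\sigma_{fj}b_{fj}.$$
Here $f$ ranges over chain flows, and $b$ ranges over integer arrays with $0\le b_{f1}\le m$ and $\sum_{f,j}|b_{f,j+1}-b_{fj}|\le3Jm/\kappa$.

There are $F\le3m^{2/3}$ chain flows, and $\log m=O(J\log J)$. Therefore
$$|\mathcal Z_i|\le(m+1)^F(2Fm+1)^{3m/J^2}=\exp(o(m)).$$
The set $\mathcal Z_i$ does not depend on the signs of class $i$. For large $J$, we may thus fix all signs so that (1) holds for every class $i\ge1$, with $n=n_i$ and $\mathcal Z=\mathcal Z_i$.

### C. Proof of Theorem 3

Let $\epsilon_0=1/(50m^2)$. We claim that every $\epsilon_0$-efficient policy has $\bar b\ge\delta Jm/40$. Suppose otherwise.

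**Choice of a window.** Take a very long horizon. Let $i\ge1$ be the class with the least expected average backlog over that horizon. Choose a uniformly random window of $w=\beta^{3i}/2$ consecutive slots in it.

Let $U$ be the number of packets in the network at the start of the window plus the number at its end. Let $U_i$ be the same count for class $i$, and let $X$ count the station crossings in the window by classes above $i$. For a long enough horizon,
$$\mathbb EU\le\delta Jm/20,\qquad\mathbb EU_i\le\delta m/20,\qquad\mathbb EX\le2mn_i/\beta .$$
The last bound holds because the classes up to $i$ leave a rate of at most $2\epsilon_0+\sum_{k>i}\beta^{-k}$ available at each station. The expected number of idle slots on main links in the window is at most $4m\epsilon_0w+o(1)<1/20$.

By Markov's inequality, there is an outcome in which no main link is idle during the window and
$$U\le Jm,\qquad U_i\le\delta m,\qquad X\le20mn_i/\beta .\tag{2}$$
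Fix such an outcome. Let $a_{fj}$ count the packets of flow $f$ that cross station $j$ in the window.

The counts of a flow at two of its links differ by the change in the number of its packets between them. Hence the total variation $\sum_{f,j}|a_{f,j+1}-a_{fj}|$ is at most $U$, and its class-$i$ part is at most $U_i$. Since both links of every station are always busy,
$$\sum_f\sigma_{fj}a_{fj}=0\qquad\text{for every }j.\tag{3}$$

**Class $i$ is admissible.** Consider one of its meters. Let $A$ be the count of class $i$ at link 0. Let $A_r$ and $A_r'$ be the counts of the $r$th short local flow at links $r$ and $q+1$. Since no link is idle, $\sum_rA_r'=w$, and $A-A_r$ is the difference of two counts of the long local flow. Writing
$$A-\frac wq=\frac1q\sum_r(A-A_r)+\frac1q\sum_r(A_r-A_r'),$$
we see that $|A-n_i/2|$ is at most the contribution to $U$ of this meter's local flows.

At each station of the following group, the count of class $i$ differs from $A$ by at most the contribution to $U$ of class-$i$ packets between the meter and the end of the group. These contributions are disjoint for different groups. So at most $4Jm/n_i$ groups contain a station where the count is outside $[n_i/4,3n_i/4]$. These groups contain at most $4J^2m/\beta^i\le m/2$ stations. Thus the counts of class $i$ are $\delta$-admissible.

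**Rounding the other classes.** For each chain flow $f$ outside class $i$, take an independent uniform $u_f\in[0,1)$ and set $b_{fj}=\lfloor a_{fj}/\kappa+u_f\rfloor$. The expected total variation of $b$ is at most $Jm/\kappa$. Each $\kappa b_{fj}$ has mean $a_{fj}$ and variance at most $\min(\kappa^2,\kappa a_{fj})$.

Put $r_j=\sum_{f\notin\text{class }i}\sigma_{fj}(\kappa b_{fj}-a_{fj})$. The classes below $i$ contain at most $2n_i/\beta^2$ flows, so (2) gives
$$\mathbb E\sum_jr_j^2\le\frac{2\kappa^2mn_i}{\beta^2}+\kappa X\le\frac{11mn_i}{J}.$$
Some rounding therefore has total variation at most $3Jm/\kappa$ and $\sum_jr_j^2\le33mn_i/J$. It defines a vector $z\in\mathcal Z_i$. By (3), the arguments of $\psi$ in (1) are exactly the numbers $r_j$. But
$$\sum_j\psi(r_j)\le m\sqrt{33/J}<\delta m$$
for large $J$. This contradiction proves the claim, and so $D\ge\delta J/320$.

**Parameters and utility.** Given $\epsilon$, take the largest $J$ with $m^7\le1/\epsilon$. Then $J=\Theta(\log(1/\epsilon)/\log\log(1/\epsilon))$, $H\le1/\epsilon$ and $\epsilon\le\epsilon_0$. This proves the first assertion. Taking $Q=m$ proves the last.

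For the utility assertion, let $k_P$ be the number of main links on $P$. Put $\mathcal U(y)=\sum_Pk_P\sqrt{x_Py_P}$ and $S=\sum_Pk_Px_P\le4m$. Every feasible $y$ has $\sum_Pk_Py_P\le S$, and so
$$\sum_Pk_P(\sqrt{x_P}-\sqrt{y_P})^2\le2\big(S-\mathcal U(y)\big).$$
Thus $x$ is optimal, with utility $S$. Since $x_P\ge1/m$, the condition $\mathcal U(y)\ge(1-\epsilon)S$ implies
$$y_P\ge(1-2m\sqrt{8\epsilon})x_P\ge(1-\epsilon_0)x_P ,$$
and the claim applies. ∎

## VI. Conclusion

Consider wired networks with prescribed admissible routes and $H\le1/\epsilon$. Under centralized control, the best worst-case mean delay per hop of an $\epsilon$-efficient policy lies between $\log(1/\epsilon)/\log\log(1/\epsilon)$ and $\log^8(1/\epsilon)$, up to constants. Coordinated timing therefore removes the polynomial cost of operating near capacity, but cannot make the cost bounded.

The exact exponent remains open. So do the removal of the $\log\log H$ term from Theorem 2 and the design of a distributed regulator with a comparable guarantee.

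## Appendix

### A. Proof of Lemma 1

(a) Suppose that a level-$i$ segment stays open after position $s$. Then (T2) fails at level $i$, and any cut has level greater than $i$. Hence
$$o_{s+1}-o_I<L^22^{-i}+2L2^{-i}\le\Delta_i .$$
All Chebyshev arguments therefore lie in $[0,1]$, so each position adds a vector of squared norm at most $d$ to the signature. Since offsets are at least $\gamma$ apart, $|I|\le1+\Delta_0/\gamma\le Q$. Thus $|z_I|^2\le dQ^2\le Q^3$.

The running matrix $G_i$ does not change while $I$ is open. In the norm defined by its inverse, the signature had squared norm below $a2^{-i}$ before its last position was appended. The last position adds a vector of squared norm at most $d/\lambda_i=a2^{-i}$. The triangle inequality gives the bound $4a2^{-i}$. It persists because $G_i$ only increases.

(b) Consecutive level-$i$ segments are separated by an offset gap of at least $4L2^{-i}$. So $B$ contains at most $1+\Delta_j/(4L2^{-i})\le L2^{i-j}$ of them. Now apply (a).

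(c) Charge each cut to its least triggered level $i$. A cut due to (T2) closes a segment with $o_{s+1}-o_I\ge L^22^{-i}$. There are at most $o_{N+1}2^i/L^2$ such cuts at level $i$. Over all levels, their slack totals at most $4n\,o_{N+1}/L=o_{N+1}/25$.

A cut due to (T1) multiplies $\det G_i$ by at least $1+a2^{-i}$. By (a) and the arithmetic-geometric mean inequality, the final matrix satisfies
$$\ln\det(G_i/\lambda_i)\le md\ln(1+Q^4)\le mdL .$$
So there are at most $2mdL2^i/a$ such cuts at level $i$. Altogether,
$$\tfrac{24}{25}\,o_{N+1}\le N\gamma+8nmdL^2/a=O(mL^8).\qquad∎$$

### B. Proof of Lemma 2

The matrix $R=(\mathrm{Id}+V^*V/\lambda)^{-1}$ is real symmetric, with $0\prec R\preceq\mathrm{Id}$ and
$$1-R_{II}=v_I^*(VV^*+\lambda\mathrm{Id})^{-1}v_I .$$
For good $I$ we have $R_{II}\ge3/4$, and hence $\sum_{I'\ne I}R_{II'}^2\le R_{II}-R_{II}^2\le3/16$. The map
$$\omega_I\mapsto R_{II}^{-2}\Big(1-\sum_{I'\ne I,\ I'\text{ good}}R_{II'}^2\,\omega_{I'}\Big)\qquad(I\text{ good})$$
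sends the cube with sides $[0,16/9]$ into itself and contracts the maximum norm by a factor $1/3$. Let $\Omega$ be the diagonal matrix of its fixed point, with zeros at the bad indices.

Take $\eta$ with covariance $R\Omega R\preceq2\,\mathrm{Id}$. Its good coordinates have variance 1. Let $\xi_I=\eta_I$ for good $I$, and use fresh independent standard normals for bad $I$. This gives the assertions on $\xi$.

Next, $VR\Omega RV^*\preceq2VR^2V^*\preceq(\lambda/2)\mathrm{Id}$, because $u/(1+u/\lambda)^2\le\lambda/4$ for $u\ge0$. Finally, $\xi-\eta$ is supported on the bad indices and has covariance at most $3\,\mathrm{Id}$. ∎

### C. Proof of Lemma 3

Fix the starting time $t_*$ of a step in stage $i$. Write $G,\lambda,\phi$ for $G_i,\lambda_i,\phi_i$. For $I\in\mathcal S_i$, let $X_I=G^{-1/2}z_Iz_I^{\mathsf T}G^{-1/2}$. Then $\operatorname{tr}X_I=\alpha_I$ and $\lambda G^{-1}+\sum_IX_I=\mathrm{Id}$.

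**A matrix martingale.** For $t\le t_*$, put $u=t_*-t$ and
$$K_u(g)=\mathbb E\,(\phi\phi^*)(g+\sqrt u\,\zeta),\qquad M_t=\lambda G^{-1}\otimes\mathrm{Id}+\sum_IX_I\otimes K_u(g_I(t)).$$
Each $g_I$ is a Brownian motion, so $M_t$ is a positive definite martingale. Its dimension is at most $2mQ^2$.

The $(k,k')$ entry of $K_u(g)$ is $\chi((k-k')g)\exp(-2\pi^2(k-k')^2u)$. If $i=0$, then $K_u=1$. If $i\ge1$, then $t_*\ge3L/4$. In both cases $\|K_{t_*}(g)-\mathrm{Id}\|\le1/8$ for all $g$, and so $\|M_0-\mathrm{Id}\|\le1/8$.

In stage $j\le i$, Itô's formula gives
$$dM_t=\sum_{B\in\mathcal S_j}A_B\,d\xi_B,\qquad A_B=\sum_{I\subseteq B}X_I\otimes K_u'(g_I).$$

**Its quadratic variation.** We claim that
$$\sum_BA_B^2\preceq\rho(u)(\mathrm{Id}+M_t),\qquad\rho(u)=CaL\min(u^{-1},Q^4).\tag{4}$$

Let $\Phi_B=\sum_{I\subseteq B}X_I\otimes(\phi\phi^*)(g_I+\sqrt u\,\zeta)\succeq0$. Gaussian integration by parts gives $A_B=u^{-1/2}\mathbb E_\zeta[\zeta\Phi_B]$. Apply the Cauchy–Schwarz inequality to $y'^*A_By$ and maximize over unit vectors $y'$. This yields
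$$A_B^2\preceq u^{-1}\big\|\mathbb E_\zeta[\zeta^2\Phi_B]\big\|\;\mathbb E_\zeta\Phi_B .\tag{5}$$

The norm of $\mathbb E[\zeta^2(\phi\phi^*)(g+\sqrt u\,\zeta)]$ is at most $|\phi|^2\le2^{i+1}$. It is also $O(1+u^{-1/2})$. Indeed, $\int_0^1\phi\phi^*=\mathrm{Id}$, and the weight against which we integrate has integral 1 and total variation $O(u^{-1/2})$, so its periodization is $O(1+u^{-1/2})$ everywhere.

If $j\ge i-1$, the first bound is $O(2^j)$. If $j\le i-2$, then $u$ is at least the length of stage $j+1$, so $u\ge4^{-j}$ and the second bound is $O(2^j)$. Lemma 1(b) now gives $\|\mathbb E_\zeta[\zeta^2\Phi_B]\|\le CaL$. Since $\sum_B\mathbb E_\zeta\Phi_B\preceq M_t$, summing (5) gives $\sum_BA_B^2\preceq CaLu^{-1}M_t$.

For the other half of (4), note that $\|K_u'\|\le8\pi Q^2$. Thus $\pm A_B\preceq P_B:=8\pi Q^2\sum_{I\subseteq B}X_I\otimes\mathrm{Id}$. We can therefore write $A_B=P_B^{1/2}EP_B^{1/2}$ with $E$ Hermitian and $\|E\|\le1$, which shows that $A_B^2\preceq\|P_B\|P_B$. By Lemma 1(b), the sum over $B$ is at most $CaLQ^4\,\mathrm{Id}$. This proves (4). Note that $\int_0^L\rho(u)\,du=O(aL^2)$.

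**Trace moments.** Put $Z=M_t-\mathrm{Id}$, and let $f(t)$ be $\mathbb E\operatorname{tr}Z^{2L}$ divided by the dimension. Write $dZ=\sum_\nu F_\nu\,d\beta_\nu$ with independent standard Brownian motions $\beta_\nu$. Since $\operatorname{Cov}\xi\preceq2\,\mathrm{Id}$, we have $\sum_\nu F_\nu^2\preceq2\sum_BA_B^2$.

For Hermitian $F$ and $0\le r\le2L-2$, diagonalizing $Z$ and using the weighted arithmetic-geometric mean inequality gives
$$\operatorname{tr}(Z^rFZ^{2L-2-r}F)\le\operatorname{tr}(Z^{2L-2}F^2).$$
Itô's formula, (4) and Hölder's inequality therefore give, as long as $f\le1$,
$$f'\le4L^2\rho\,\big(2f^{1-1/L}+f^{1-1/(2L)}\big)\le12L^2\rho\,f^{1-1/L}.$$
So $f^{1/L}$ starts at no more than $1/64$ and grows by at most $12L\int\rho=O(a_0)$. For small $a_0$ we obtain $f(t_*)\le16^{-L}$.

Let $\Pi$ project onto the eigenvectors of $M=M_{t_*}$ with eigenvalue below $1/2$. Each such eigenvalue contributes at least $4^{-L}$ to $\operatorname{tr}Z^{2L}$. Hence $\mathbb E\operatorname{rank}\Pi\le2mQ^24^{-L}$.

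**Bad segments.** Put $w_I=(G^{-1/2}\otimes\mathrm{Id})v_I$. Then $\sum_Iw_Iw_I^*\preceq M$ and $|w_I|^2\le2^{i+1}\alpha_I\le8a\le1/16$. Therefore
$$v_I^*(VV^*+\lambda\mathrm{Id})^{-1}v_I=w_I^*M^{-1}w_I\le\tfrac18+w_I^*M^{-1}\Pi w_I .$$
The last terms are nonnegative and sum to at most $\operatorname{rank}\Pi$. So at most $8\operatorname{rank}\Pi$ segments are bad. ∎

### D. Proof of Lemma 4

Fix an arc $A$ whose endpoints are multiples of $1/Q$. For a channel $e$, define the martingale
$$Y_e(t)=\sum_{s:\,e(s)=e}\Pr\nolimits_\zeta\big(\theta_s(t)+\sqrt\tau\,\zeta\in A\bmod1\big)-Q|A|.$$
The Fourier coefficients of the indicator of $A$ have modulus at most $1/(\pi|k|)$ for $k\ne0$. Hence $|Y_e(0)|\le1$, and in stage $i$,
$$dY_e=\sum_{I\in\mathcal S_i}\ \sum_{s\in I:\,e(s)=e}\ \sum_kb_k\chi(k\theta_s)\,d\xi_I,\qquad|b_k|\le2\exp(-2\pi^2k^2\tau),$$
where the $b_k$ are deterministic functions of $t$.

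**Expansion in signatures.** Since $\tau\ge L4^{-i-1}$, we have $\sum_{|k|\ge2^i}|b_k|=O(Q2^{-L})$. For $|k|<2^i$, rigidity gives $\chi(k\theta_s)=\chi(kg_I)\chi(k(o_s-o_I))$. Expand the second factor by the Jacobi–Anger formula
$$\exp(\mathrm i\omega y)=J_0(\omega)+2\sum_{r\ge1}\mathrm i^rJ_r(\omega)T_r(y)\qquad(|y|\le1),$$
where $J_r$ is the Bessel function, $\omega=2\pi k\Delta_i$ and $y=(o_s-o_I)/\Delta_i$.

Since $J_0^2+2\sum_{r\ge1}J_r^2=1$, the squared moduli of the coefficients sum to at most 2. Also $|\omega|\le4\pi L^2$, so $|J_r(\omega)|\le(|\omega|/2)^r/r!\le2^{-r}$ for $r\ge d$.

Consequently, the coefficient of $d\xi_I$ in $dY_e$ equals $y_e^{\mathsf T}v_I+r_{eI}$. Here $y_e$ is deterministic and supported on the coordinates of channel $e$, and
$$|y_e|^2\le16\cdot2^i,\qquad\sum_I|r_{eI}|=O(Q^22^{-L}).$$
Let $V_0$ be the value of $V$ at the start of the current step. Then $dY_e$ is the real part of
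$$y_e^{\mathsf T}V_0\,d\eta+y_e^{\mathsf T}V_0\,(d\xi-d\eta)+y_e^{\mathsf T}(V-V_0)\,d\xi+r_e^{\mathsf T}d\xi .\tag{6}$$

**The main term.** By Lemma 2, the first term of (6) has total quadratic variation at most
$$\sum_i16\cdot2^i\cdot\frac{\lambda_i}2\cdot L4^{-i}=\frac{8ndL}{a}=O(L^7).$$
By the exponential martingale inequality, the real part of its integral exceeds $C_1L^4$ in absolute value with probability at most $2\exp(-L)$. The constant $C_1$ depends only on $a_0$.

**The remainder.** We have $|v_I|^2\le2Q^4$. Since $|\phi_i'|^2=O(Q^3)$ and steps have length at most $2^{-L}$, the Frobenius norm satisfies
$$\mathbb E\|V-V_0\|_F^2=O(NQ^62^{-L}).$$
Let $R_e$ be the integral of the last three terms of (6) over all stages. The vectors $y_e$ have disjoint supports. The Itô isometry and Lemmas 2 and 3 therefore give
$$\sum_e\mathbb E|R_e|^2=O(mQ^92^{-L}).$$
Now use Chebyshev's inequality and a union bound over the at most $Q^2$ arcs. The expected number of channels for which some final value $|Y_e|$ exceeds $C_1L^4+2$ is $O(mQ^{11}2^{-L})$. This is at most $m/Q$, since $2^L\ge Q^{100}$.

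**Removing the smoothing.** Consider any other channel and a closed arc of length $h/Q$. Extend the arc by $L/Q$ at both ends and then out to the grid. The resulting arc $A$ has $Q|A|\le h+2L+2$.

At the final time $\tau\le L/Q^2$. So each phase in the original arc contributes at least $1-2\exp(-L/2)\ge1-1/Q$ to the sum defining $Y_e$. There are thus at most $h+2L+C_1L^4+5$ such phases. This is at most $h+W$ when $C_0$ is large enough. ∎

### E. Proof of Lemma 5

**One station.** Let the mean entry $\bar a$ of $a_j$ lie in $[1/4,3/4]$, and put $Y=\sigma_j^{\mathsf T}a_j$. Then $\mathbb EY=0$. Because the entries are integers,
$$v:=\mathbb EY^2=\frac n{n-1}\sum_f(a_{fj}-\bar a)^2\ge\frac n{16}.$$
Generate $\sigma_j$ by pairing the coordinates at random and giving each pair opposite signs, independently across pairs. Conditioning on the pairing gives
$$\mathbb EY^4\le3\Big(2\sum_f(a_{fj}-\bar a)^2\Big)^2\le12v^2 .$$
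Thus $\mathbb E(z_j+Y)^4\le96(z_j^2+v)^2$. The Paley–Zygmund inequality yields $\Pr(|z_j+Y|\ge\sqrt n/8)\ge1/200$. So, for each fixed $z$ and admissible $a$, the left side of (1) has expectation at least $m/3200$.

**Records.** Divide $\{1,\dots,m\}$ into blocks of $n$ consecutive indices. There are $m$ pairs consisting of a coordinate $f$ and a block $B$. For each pair, record the first value of $a_{f\cdot}$ in the block. Also record its variation $v_{fB}$ from there to the start of the next block, or to $m$ for the last block.

The variations are nonnegative integers with sum at most $\delta m$. Given $v_{fB}$ and the first value in $B$, the next first value has at most $2v_{fB}+1\le3^{v_{fB}}$ possibilities. So the number of records is at most
$$(m+1)^n\binom{m+\lfloor\delta m\rfloor}{m}3^{\delta m}\le\exp\big(C\delta\log(2/\delta)\,m\big).$$

**Uniformity within a record.** Fix a record and $z\in\mathcal Z$. Let $\Gamma$ be the largest value, over admissible sequences with this record, of the expectation of the left side of (1) minus its actual value. The function $\psi$ is $n^{-1/2}$-Lipschitz. Symmetrization and the contraction principle give
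$$\mathbb E\Gamma\le\frac2{\sqrt n}\,\mathbb E\sup_a\sum_j\varepsilon_j\sigma_j^{\mathsf T}a_j ,$$
where the $\varepsilon_j$ are independent uniform signs.

The recorded first values contribute a term that does not depend on $a$ and has mean zero. By summation by parts, the remaining contribution of a pair $(f,B)$ is at most $v_{fB}$ times the largest absolute suffix sum of $(\varepsilon_j\sigma_{fj})_{j\in B}$. By Doob's inequality, this maximum has mean at most $2\sqrt n$. Hence $\mathbb E\Gamma\le4\delta m$.

Changing one $\sigma_j$ changes $\Gamma$ by at most 1. The bounded differences inequality gives
$$\Pr\big(\Gamma>4\delta m+m/6400\big)\le\exp(-2m/6400^2).$$
For a small enough absolute $\delta$, a union bound over all records and all $z\in\mathcal Z$ leaves a failure probability of at most $\exp(-\delta m)$. Outside the failure event, the left side of (1) is always at least $m/6400-4\delta m\ge\delta m$. ∎
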